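# On linear and semidefinite programming for robust model-predictive control using impulse-responses: exponential lower bounds for finite p-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allwright and Papavasiliou reduced min–max predictive control with an uncertain impulse response to a small linear program when the error is measured in the infinity norm. For the 1-norm their program remained exponentially large. Here it is shown that no finite $p$-norm admits such a reduction, even for a single-input single-output plant whose $N$ impulse-response coefficients lie in intervals of a common width. With horizon $N$ and suitable past inputs, every linear or semidefinite formulation of the worst-case cost in which the set-point enters affinely has size $2^{\Omega(N)}$. For $1\le p\le2$ this remains true when a small fixed relative error is allowed, and for $p=1,2$ the order of the exponent is optimal. For rational $p\le 2$ it is also NP-hard to find a control, within given bounds, whose cost is within some fixed factor of the optimum. The size bound is obtained by embedding an expander code in a convolution with constant overhead and applying a rank bound of Pelleriti and Pokutta.

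**Keywords:** Model predictive control; robust control; linear programming; semidefinite programming; Toeplitz matrices.

## 1. Introduction

Min–max predictive control requires an optimization problem to be solved at every sampling instant, so its usefulness depends on the size of that problem. For an uncertain impulse response and an infinity-norm cost, Campo and Morari [1] obtained a linear program by listing the vertices of the uncertainty set. Allwright and Papavasiliou [2] replaced it, for box uncertainty, by a program of polynomial size. For the 1-norm they proposed listing the sign patterns of the error, and looked forward to better methods.

Much is known when the uncertain parameters act through an arbitrary matrix. The worst-case 1-norm is then NP-hard to compute [3] and to approximate within some constant factor [4]. Lower bounds on formulations of related Boolean problems were proved in [5–7]. Pelleriti and Pokutta [8] recently obtained bounds exponential in the dimension, using sparse systems of parity equations.

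Those results do not settle the control problem, because time invariance forces the matrix to be Toeplitz. The usual way to place an arbitrary problem inside a translation-invariant one uses indices with distinct differences, as in [9]. Only $O(\sqrt N)$ such indices fit among $N$ coefficients, so that method gives an exponent of order $\sqrt N$ at best.

The contribution of this paper is an embedding which loses only constant factors, in length and, for $p\le2$, in accuracy. It applies to every single-input single-output plant with intervals of a common width and horizon $N$, for suitably chosen past inputs and set-points. For such plants the infinity norm is the only $p$-norm with an exact formulation of polynomial size in the control and set-point. For $p=1,2$, vertex enumeration is optimal up to the constant in the exponent.

The results are stated in Section 2. The embedding is derived in Section 3 and applied in Sections 4 and 5.

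## 2. The min–max problem and the size of its formulations

Write $\langle N\rangle=\{1,\dots,N\}$. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix.

The impulse response is $\eta+\Delta\delta$, where $\eta\in\mathbb R^N$ and $\Delta>0$ are known and $\delta\in[-1,1]^N$ is not. The future controls are $u=(u^0,\dots,u^{N-1})'$, the past controls are $v=(u^{-1},\dots,u^{1-N})'$, and the outputs are

$$y^l=\sum_{i=1}^N(\eta_i+\Delta\delta_i)u^{l-i},\qquad l\in\langle N\rangle .$$

Let $U(u,v)$ be the $N\times N$ matrix with entries $u^{l-i}$. Every real Toeplitz matrix has this form. For a set-point sequence $s\in\mathbb R^N$ the worst-case cost is

$$J_p(u,v,s)=\max_{\delta\in[-1,1]^N}\|U(u,v)(\eta+\Delta\delta)-s\|_p .$$

By convexity the maximum is attained at some $\delta\in\{\pm1\}^N$. The control problem is

$$\text{(P1)}\qquad \min_u\ J_p(u,v,s)\quad\text{subject to}\quad u^L\le u\le u^U .$$

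Let $J$ be a nonnegative function on $[-1,1]^N$. A *formulation* of $J$ with *size* $S$ and *relative error* $\gamma$ is a set

$$\mathcal K=\{(X,\theta):\ \exists z,\ A(X,\theta,z)\succeq0,\ B(X,\theta,z)=0\}\subseteq[-1,1]^N\times\mathbb R,$$

where $A$ and $B$ are affine and $A$ is symmetric of order $S$, such that for all $X\in[-1,1]^N$,

$$\theta\ge(1+\gamma)J(X)\ \Longrightarrow\ (X,\theta)\in\mathcal K\ \Longrightarrow\ \theta\ge J(X).$$

The coefficients may be arbitrary reals. Auxiliary variables and equations are not counted. A linear program with $S$ inequalities is the case of diagonal $A$.

The program of [2] is an exact formulation of $J_\infty$ of size $O(N^2)$, in which $u$ and $s$ both enter affinely. Listing the vertices gives exact formulations of $J_1$ and $J_2$ of size $O(N2^N)$.

Let $H_\eta$ be the lower triangular Toeplitz matrix with first column $\eta$, and put

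$$\alpha=0\quad(1\le p\le2),\qquad \alpha=\frac{p-2}{2p-2}\quad(2<p<\infty).$$

**Theorem 1.** *Fix $p\in[1,\infty)$. There are $c>0$ and $N_0$, depending only on $p$, such that the following hold for all $N\ge N_0$, $\eta\in\mathbb R^N$ and $\Delta>0$.*

*(a) There are $u,v$ for which every formulation of $s\mapsto J_p(u,v,s)$ with relative error at most $cN^{-\alpha}$ has size at least $2^{cN}$.*

*(b) If $\eta_1\ne0$ and $\Delta\|H_\eta^{-1}\|\le N^{-2}$, there are $v,s$ for which the same is true of $u\mapsto J_p(u,v,s)$.*

Part (a) covers formulations in $(u,s)$ jointly, since $u$ can be fixed by equations. Part (b) also covers formulations which are rebuilt for each $v$ and $s$.

**Theorem 2.** *Fix a rational $p\in[1,\infty)$, and let $\eta=(1,0,\dots,0)'$ and $\Delta=N^{-2}$. For some $c>0$ it is NP-hard, given rational $v,s,u^L,u^U$, to find a feasible $u$ whose cost is at most $1+cN^{-\alpha}$ times the optimal value of P1.*

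## 3. Reformulation of a network problem as a worst-case cost

Index the coordinates of $\mathbb C^P$ by $\mathbb Z_P$, whose elements will be called *sites*. A *mask* is a diagonal unitary matrix, and a *filter* is a circulant unitary matrix.

A *network problem of order $k$* has variables $x_g^a\in\{\pm1\}$, for $g\in\mathbb Z_P$ and $a\in\langle k\rangle$. Write $x_g$ for the $k$ bits at site $g$, and $x^a\in\{\pm1\}^P$ for the $a$-th *channel*. The problem is

$$\text{(P2)}\qquad\max_x\ \Phi(x)=\sum_g r_g(x_g)+\sum_g t_gx_g^1+\sum_j\operatorname{Re}\langle x^{a_j},W_jx^{b_j}\rangle .$$

The *rewards* $r_g:\{\pm1\}^k\to[-k,k]$ and the numbers $t_g\in[-k,k]$ are arbitrary. There are at most $k$ *wires* $W_j=W_{jk}\cdots W_{j1}$, and each factor is a mask or a filter. Shorter products are padded with identities. Define the intermediate signals and their fourth moment by

$$w^{jh}=W_{jh}\cdots W_{j1}x^{b_j}\quad(h\in\langle k\rangle),\qquad \Gamma(x)=\sum_{j,h}\|w^{jh}\|_4^4 .$$

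In case (a) of Theorem 1 call $s$ the *free argument* of $J_p$, and in case (b) call $u$ the free argument. Let $\hat J=N^{1-1/p}J_p/\Delta$, regarded as a function of that argument.

**Proposition 3.** *Fix $p$, $k$ and $\varepsilon>0$. There are constants $L,C,P_0$ with the following property. Let wires be given on $P\ge P_0$ sites, let $LP\le N\le2LP$, and consider either case of Theorem 1. One can choose the two fixed arguments of $J_p$, and affine maps $X(r,t)\in\mathbb R^N$ and $\kappa(r)\in\mathbb R$, so that for all admissible $r,t$,*

$$\max_x\{\Phi(x)-\varepsilon\Gamma(x)\}-\varepsilon P\ \le\ \hat J(X(r,t))-\kappa(r)\ \le\ \max_x\Phi(x)+\varepsilon P, \tag{3.1}$$

$$\hat J(X(r,t))\le CN^{1+\alpha}. \tag{3.2}$$

*In case (b) with $H_\eta=I$, the vector $X(r,t)-X(r,0)$ has the entries $\Delta t_g$ in $P$ fixed distinct positions and is zero elsewhere.*

Constraints will be imposed by the following observation.

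**Lemma 4.** *Let $Z$ be a nonempty subset of a finite set $Y$ in Euclidean space. Let $F$ be $K\sqrt P$-Lipschitz on $Y$. Suppose that $R$ vanishes on $Z$ and that $\operatorname{dist}(y,Z)^2\le KR(y)$ on $Y$. Then, for $\Lambda>0$,*

$$\max_ZF\le\max_Y(F-\Lambda R)\le\max_ZF+\frac{K^3P}{4\Lambda}.$$

*Proof.* The first inequality is immediate. At distance $d$ from $Z$, the value of $F-\Lambda R$ is at most $\max_ZF+K\sqrt P\,d-\Lambda d^2/K$. Maximize over $d$. ∎

*Proof of Proposition 3.* P2 will be transformed in four steps. Implied constants depend only on $p,k,\varepsilon$.

*Step 1: quantization of the signals.* Put $\Lambda_1=k^2/\varepsilon$ and $\varepsilon_1=\varepsilon/(10\Lambda_1k^2)$. Choose a finite set $\mathcal Q\subset\mathbb C$ containing $0$ such that

$$\operatorname{dist}(w,\mathcal Q)^2\le\varepsilon_1(1+|w|^4),\qquad\forall w\in\mathbb C .$$

A fine rational grid covering $|w|\le\varepsilon_1^{-1/2}$ suffices, because the point $0$ serves outside that disc. Introduce variables $z^{jh}\in\mathcal Q^P$ for $h\in\langle k\rangle$, write $z^{j0}=x^{b_j}$, and consider

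$$\text{(P3)}\quad\max_{x,z}\ \Phi_1=\sum_g r_g(x_g)+\sum_gt_gx_g^1+\sum_j\operatorname{Re}\langle x^{a_j},z^{jk}\rangle-\Lambda_1\sum_{j,h}\|z^{jh}-W_{jh}z^{j,h-1}\|^2 .$$

Since the factors are unitary,

$$\|z^{jk}-W_jx^{b_j}\|\le\sum_h\|z^{jh}-W_{jh}z^{j,h-1}\|.$$

Also $\|x^{a_j}\|=\sqrt P$ and $\sqrt P\,d-\Lambda_1d^2\le P/(4\Lambda_1)$ for all $d$. Hence

$$\Phi_1(x,z)\le\Phi(x)+\varepsilon P/4. \tag{3.3}$$

Conversely, given $x$, obtain $z^{jh}$ by rounding the entries of $w^{jh}$ to $\mathcal Q$. The total squared rounding error $E$ is at most $\varepsilon_1(k^2P+\Gamma(x))$. The penalty in P3 is then at most $4\Lambda_1E$, and the inner products change by at most $kP/(4\Lambda_1)+\Lambda_1E$ in total. Therefore

$$\max_z\Phi_1(x,z)\ge\Phi(x)-\varepsilon\Gamma(x)-3\varepsilon P/4. \tag{3.4}$$

*Step 2: binary variables with circulant interactions.* The *state* $q_g$ of site $g$ consists of $x_g$ and all the $z_g^{jh}$. It lies in a finite set $\mathcal A$ which does not depend on $P$.

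The penalty belonging to a mask is a sum of functions of single states. The penalty belonging to a filter is

$$\Lambda_1\|z^{jh}\|^2+\Lambda_1\|z^{j,h-1}\|^2-2\Lambda_1\operatorname{Re}\langle z^{jh},W_{jh}z^{j,h-1}\rangle,$$

and only its last term couples different sites. Consequently

$$\Phi_1=\sum_g\tilde r_g(q_g)+\sum_gt_gx_g^1+\sum_{g,g'}\big(K_{q_gq_{g'}}\big)_{gg'} .$$

Here $\tilde r_g=O(1)$ depends affinely on $r$. For each pair of states, $K_{qq'}$ is the real part of a linear combination of the filters with bounded coefficients. It is therefore a real circulant of norm $O(1)$, independent of $r$ and $t$. The masks appear only in $\tilde r$.

Introduce variables $\xi_{gq},\bar\xi_{gq},\xi_g^*\in\{0,1\}$, let $\mathcal A_+$ be the set of states with $x^1=1$, and put

$$F=\sum_{g,q}\tilde r_g(q)\xi_{gq}+\sum_gt_g(2\xi_g^*-1)+\sum_{g,g',q,q'}(K_{qq'})_{gg'}\,\xi_{gq}\bar\xi_{g'q'},$$

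$$R=\sum_g\Big[\Big(\sum_q\xi_{gq}-1\Big)^2+\sum_q(\xi_{gq}-\bar\xi_{gq})^2+\Big(\xi_g^*-\sum_{q\in\mathcal A_+}\xi_{gq}\Big)^2\Big].$$

The zeros of $R$ correspond to choices of states, and $F=\Phi_1$ there. A site with a nonzero contribution to $R$ contributes at least $1$, and it can be repaired by changing at most $k'=2|\mathcal A|+1$ bits. The gradient of $F$ has norm $O(\sqrt P)$ on the unit cube. By Lemma 4, for a large constant $\Lambda_2$ the value of

$$\text{(P4)}\qquad\max\ (F-\Lambda_2R)$$

exceeds that of P3 by an amount in $[0,\varepsilon P/4]$.

Rename the binary channels $\zeta^1,\dots,\zeta^{k'}\in\{0,1\}^P$, and replace the square of each bit by the bit itself. The objective of P4 is then an affine function plus

$$\sum_{\mu\ne\nu}\sum_{g,g'}C_{\mu\nu}(g-g')\,\zeta_g^\mu\zeta_{g'}^\nu, \tag{3.5}$$

where each $C_{\mu\nu}$ defines a circulant of norm $O(1)$, independent of $r$ and $t$. The second copy $\bar\xi$ ensures that no channel interacts with itself.

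*Step 3: a single Toeplitz matrix.* Put $L=2^{k'+1}$. The differences $2^\mu-2^\nu$, for distinct $\mu,\nu\in\langle k'\rangle$, are nonzero and pairwise distinct modulo $L$. So one may define $\omega:\mathbb Z_{LP}\to\mathbb R$ by

$$\omega(gL+2^\mu-2^\nu)=C_{\mu\nu}(g),$$

with all other values zero. Each eigenvalue of the circulant defined by $\omega$ is a sum of one eigenvalue of each $C_{\mu\nu}$, with coefficients of modulus one. That circulant thus has norm $O(1)$.

Let $T_0$ be the $N\times N$ Toeplitz matrix with entries $\omega(i-i')$. Since $N\le2LP$, it is a submatrix of a $2\times2$ block array of copies of that circulant. Hence $\|T_0\|=O(1)$.

Place $\zeta_g^\mu$ in position $gL+2^\mu$ of a vector $\zeta\in\{0,1\}^N$, taking $0\le g<P$. When the unused positions are zero, $\zeta'T_0\zeta$ equals (3.5). Replace (3.5) by $\zeta'T_0\zeta$, and subtract $\Lambda_3$ times the sum of the unused bits. By Lemma 4, for a large constant $\Lambda_3$ the maximum again increases by an amount in $[0,\varepsilon P/4]$.

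After substituting $\zeta=(\mathbf 1+\delta)/2$ the problem becomes

$$\text{(P5)}\qquad\max_{\delta\in\{\pm1\}^N}\ \delta'T\delta+f'\delta+\kappa_0(r),$$

where $T=T_0/4$, the maps $f=f(r,t)$ and $\kappa_0$ are affine, and $\|f\|=O(\sqrt N)$. The term $t_g(2\xi_g^*-1)$ has become $t_g$ times a single coordinate of $\delta$.

*Step 4: the control problem.* Put $\lambda=\lambda_0N^\alpha$, with $\lambda_0\ge1$ to be chosen, and define $\bar u,v$ by $U(\bar u,v)=\lambda I+T$.

In case (a), take $u=\bar u$ and $X=s=(\lambda I+T)\eta-\Delta f$, and put $V=0$.

In case (b), take $s=(\lambda I+T)\eta$ and $X=u=\bar u+\Delta H_\eta^{-1}f$, and put $V=U(u-\bar u,0)$. Convolution is commutative, so $V\eta=H_\eta(u-\bar u)=\Delta f$. Moreover,

$$\|V\|\le\|u-\bar u\|_1\le\sqrt N\,N^{-2}\|f\|=O(1/N).$$

In both cases,

$$U(u,v)(\eta+\Delta\delta)-s=\Delta(\lambda\delta+w),\qquad w=f+T\delta+V\delta,$$

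and $\|w\|=O(\sqrt N)$. The implied constants in this step do not depend on $\lambda_0$.

For real $a$, the remainder $|1+a|^p-1-pa$ is $O(a^2)$ if $p\le2$, and $O(a^2+|a|^p)$ if $p>2$. In the latter case the choice of $\alpha$ gives

$$\frac{\|w\|_p^p}{N\lambda^p}=O(N^{p/2-1}\lambda^{-p})=O\Big(\frac1{\lambda\lambda_0}\Big).$$

Thus, for every $p$ and every $\delta\in\{\pm1\}^N$,

$$\frac1N\sum_l\Big|1+\frac{\delta_lw_l}{\lambda}\Big|^p=1+\frac{p\,\delta'w}{\lambda N}+O\Big(\frac1{\lambda\lambda_0}\Big).$$

Take $p$-th roots and multiply by $\lambda N$. Since $\delta'w=O(N)$ and $\delta'V\delta=O(1)$, for large $\lambda_0$ this gives

$$N^{1-1/p}\|\lambda\delta+w\|_p=\lambda N+\delta'T\delta+f'\delta+O(N/\lambda_0)+O(1). \tag{3.6}$$

Choose $\lambda_0$ and $P_0$ so that the two error terms total at most $\varepsilon P/4$, and put $\kappa=\lambda N-\kappa_0$. Then $\hat J-\kappa$ is within $\varepsilon P/4$ of the value of P5. Together with (3.3), (3.4) and Steps 2 and 3, this proves (3.1). Bound (3.2) follows from (3.6). The last assertion follows from $X=\bar u+\Delta f$. ∎

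## 4. The lower bound on size

### 4.1. A rank bound

The *positive semidefinite rank* of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $A_x,B_y$ with $M_{xy}=\operatorname{tr}(A_xB_y)$.

Suppose that $\mathcal K$ is a formulation of size $S$. Any matrix obtained by evaluating affine functions that are nonnegative on $\mathcal K$ at points of $\mathcal K$ has positive semidefinite rank at most $S+1$; see [10] and [8, Theorem 2.4]. Indeed, restrict to the affine hull of the feasible triples $(X,\theta,z)$ and remove the common kernel of the matrices $A(X,\theta,z)$. Slater's condition then holds. By duality, each such function equals $\operatorname{tr}(YA)+y_0$ for some $Y\succeq0$ and $y_0\ge0$.

A random string in $\{\pm1\}^m$ is *$d$-wise uniform* if any $d$ of its coordinates are independent and uniform. The following is the case of affine functions in [8, Main Theorem 1].

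**Theorem A (Pelleriti and Pokutta).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $x,y$ be uniform on finite sets, and let $\phi(x),\psi(y)\in\{\pm1\}^m$ both be $2d$-wise uniform, with $d\ge1$. Let $F_y$ be affine functions on $\mathbb R^m$ with $M_{xy}=F_y(\phi(x))\in[0,1]$. If $\mathbb E_yF_y(\rho^2\psi(y))\le-\beta$ for some $0<\rho<1$ and $\beta>0$, then*

$$c_2(\operatorname{rank}_{\rm psd}M)^2\ge\beta\exp\big(c_1d(1-\rho)^{3/2}\big).$$

As in [8], it will be applied to a linear code and a distant coset. The code must now be realized by a bounded number of wires.

### 4.2. An expander made of wires

Take $P=2n(2n+1)$ and identify $\mathbb Z_P$ with $\mathbb Z_{2n}\times\mathbb Z_{2n+1}$ by the Chinese remainder theorem. A *shear* is a permutation $(i,j)\mapsto(i+h(j),j)$ or $(i,j)\mapsto(i,j+h(i))$, where $h$ is arbitrary.

**Lemma 5.** *The permutation matrix of a shear is a product of five masks and filters.*

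*Proof.* Let $a$ be the modulus of the coordinate being shifted. Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\chi(i)=\mathbf e\big((a+1)i^2/(2a)\big)$. Then $\chi$ has period $a$, and Bluestein's identity [11] reads

$$\mathbf e(-ii'/a)=\overline{\chi(i)}\,\chi(i-i')\,\overline{\chi(i')}.$$

So the unitary Fourier transform in that coordinate is a product of a mask, a circulant and a mask. The circulant is necessarily unitary. A shear is this transform, followed by a mask, followed by the inverse transform. Merging adjacent masks leaves five factors. ∎

The Margulis–Gabber–Galil multigraph on $\mathbb Z_n^2$ joins $(i,j)$ to

$$(i\pm2j,\,j),\quad(i\pm(2j+1),\,j),\quad(i,\,j\pm2i),\quad(i,\,j\pm(2i+1)).$$

It is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2$ [12, Theorem 8.2]. Fourier transforms and quadratic phases were used for a different purpose in [13], to implement a quantum analogue of this graph.

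Fix $\ell$ with $(5\sqrt2/8)^\ell\le0.02$, and put $D=8^\ell$. Form a bipartite graph on a left and a right copy of $\mathbb Z_n^2$, with one edge for each walk of length $\ell$. It is $D$-regular and has $m=Dn^2\ge P$ edges.

Regard $\mathbb Z_n^2$ as the box of sites $0\le i,j<n$. Adding a residue $h\in\{0,\dots,n-1\}$ modulo $n$ means adding either $h$ or $h-n$. So at every point of the box each of the eight moves agrees with one of two fixed shears. Hence there is a set $\Sigma$ of at most $16^\ell$ permutations, each a product of $\ell$ shears, such that every edge joins a left vertex $g$ to the right vertex $\sigma(g)$ for some $\sigma\in\Sigma$.

### 4.3. The code

The construction is the dual of an expander code [14]. Let $h_2$ denote binary entropy. Since $h_2(0.04)<1/4$, a union bound gives a $(D/4)\times D$ matrix over $\mathbb F_2$ in which no nonempty set of at most $0.04D$ columns sums to zero. At each vertex $a$, label the incident edges $e$ by the distinct columns $B_{ae}$ of this matrix.

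Give every vertex an independent uniform *seed* $y_a\in\mathbb F_2^{D/4}$. For an edge $e$ with ends $a,a'$, put

$$\psi_e(y)=(-1)^{\langle y_a,B_{ae}\rangle+\langle y_{a'},B_{a'e}\rangle}.$$

The strings $\psi(y)$ form a group $\mathcal C$ under coordinatewise multiplication, and $|\mathcal C|\le2^{m/2}$.

Suppose that the product of the $\psi_e$ over a nonempty edge set $E$ has nonzero mean. Then the labels of $E$ sum to zero at every vertex, so each vertex met by $E$ is met more than $0.04D$ times. Let $\nu$ be the geometric mean of the numbers of left and right vertices met. The expander mixing lemma gives

$$0.04D\nu\le|E|\le D\nu^2/n^2+0.02D\nu .$$

Hence $\nu\ge0.02n^2$ and $|E|\ge m/1250$. It follows that $\psi(y)$ is $2d$-wise uniform for $d=\lfloor m/3000\rfloor$.

Since $1/2+h_2(0.1)<1$, some $b_0\in\{\pm1\}^m$ has Hamming distance at least $0.1m$ from $\mathcal C$. A uniform element of the coset $b_0\mathcal C$ is also $2d$-wise uniform, and

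$$\max_{\psi\in\mathcal C}\langle b,\psi\rangle\le0.8m,\qquad\forall b\in b_0\mathcal C. \tag{4.1}$$

### 4.4. Proof of Theorem 1

For $b\in[-1,1]^m$, define a network problem with $t=0$ as follows.

Every site holds a left seed and a right seed, stored as signs. At sites outside the box these are dummies. For each $\sigma\in\Sigma$, site $g$ also holds a register of $D/4$ bits, intended to copy the right seed of site $\sigma(g)$.

At a site $g$ in the box, the reward is $\sum_eb_e\psi_e$, summed over the edges at the left vertex $g$. Here $\psi_e$ is computed from the left seed and the appropriate register. Elsewhere the reward is zero.

For each register channel include, $D$ times, its inner product with the correspondingly permuted seed channel. By Lemma 5 the permutation is a wire with $5\ell$ factors. So the order $k$ of the problem is an absolute constant.

A wrong register bit loses $2D$, while a site containing wrong bits gains at most $2D$ in reward. Thus $\max\Phi$ is a constant plus $\max_{\psi\in\mathcal C}\langle b,\psi\rangle$.

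Let $y$ now comprise all the seeds, including the dummies, and let $x(y)$ be the assignment with correct registers. For uniform $y$, the input to every wire is uniform on $\{\pm1\}^P$. Each entry of each intermediate signal is then a sum of independent signs with a unit vector of coefficients, so its fourth absolute moment is at most $3$. Hence $\mathbb E\,\Gamma(x(y))\le3k^2P$.

Apply Proposition 3 with $\varepsilon=0.02/(1+3k^2)$. Given a large $N$, choose the largest $n$ with $LP\le N$. Then $N\le2LP$ and $m=\Theta(N)$. The rewards are linear in $b$, so write $X(b)$ and $\kappa(b)$ for the resulting affine maps, absorbing the constant part of $\max\Phi$ into $\kappa$. By (3.1),

$$\langle b,\psi(y)\rangle-e(y)\ \le\ \hat J(X(b))-\kappa(b)\ \le\ \max_{\psi\in\mathcal C}\langle b,\psi\rangle+0.02m, \tag{4.2}$$

where $e(y)=\varepsilon P+\varepsilon\Gamma(x(y))$ has mean at most $0.02m$.

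The function $J_p$ is positively homogeneous in $(u,v,s)$. Scale all three by one positive factor so that every $X(b)$, and the fixed data, have entries in $[-1,1]$. The scaled fixed arguments are those asserted in the theorem. After this scaling is undone, a formulation of size $S$ and relative error $\gamma\le cN^{-\alpha}$ becomes such a formulation $\mathcal K$ of $\hat J$, on a cube containing every $X(b)$.

Put $\theta(b)=\kappa(b)+0.85m$. By (3.2), $\gamma\hat J(X(b))\le0.03m$ if $c$ is small. So (4.1) and (4.2) give

$$(X(b),\theta(b))\in\mathcal K,\qquad\forall b\in b_0\mathcal C .$$

For each $y$, choose $\delta$ and a vector $w$ of dual norm at most one which attain the cost at $X(0.95\psi(y))$. Then

$$\Lambda_y=N^{1-1/p}\Delta^{-1}w'\big(U(u,v)(\eta+\Delta\delta)-s\big)$$

is affine in the free argument and satisfies $|\Lambda_y|\le\hat J$. It equals $\hat J$ at $X(0.95\psi(y))$. In particular $\theta-\Lambda_y(X)\ge0$ on $\mathcal K$. Define the affine functions

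$$F_y(b)=\theta(b)-\Lambda_y(X(b)).$$

The matrix with entries $F_y(b)$, for $b\in b_0\mathcal C$, has positive semidefinite rank at most $S+1$.

Averaging the left inequality of (4.2) over $y$ gives $\theta(b)\le\hat J(X(b))+m$. By (3.2), the entries of the matrix are therefore $O(N^{1+\alpha})$. On the other hand, (4.2) at $b=0.95\psi(y)$ gives

$$\mathbb E_yF_y(0.95\psi(y))\le0.85m-0.95m+0.02m=-0.08m .$$

Scale the entries into $[0,1]$ and apply Theorem A with $\rho^2=0.95$ and $\beta=\Omega(N^{-\alpha})$. This yields

$$(S+1)^2\ge\Omega(N^{-\alpha})\exp(\Omega(N)).$$

Decreasing $c$ and increasing $N_0$ proves both parts of the theorem. ∎

## 5. Computation of a nearly optimal control

*Proof of Theorem 2.* For some $\varepsilon_0>0$ it is NP-hard to estimate the size $\mu$ of a maximum cut in a cubic graph on $n$ vertices to within $3\varepsilon_0n$ [15]. Write the adjacency matrix $A$ of such a graph as a sum of three permutation matrices, by finding perfect matchings in its bipartite double cover.

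Take $P=n(n+1)$, identify $\mathbb Z_P$ with $\mathbb Z_n\times\mathbb Z_{n+1}$, and call $i$ the *row* of site $(i,j)$. For a permutation $\sigma$ of $\{0,\dots,n-1\}$, let $W_\sigma$ perform three operations in turn:

1. Multiply entry $(i,j)$ by $\mathbf e(ij/(n+1))$.
2. For each $\omega<n$, translate the component of frequency $\omega$ in $j$ by $\sigma(\omega)-\omega$ rows, leaving the component of frequency $n$ fixed.
3. Multiply entry $(i,j)$ by $\mathbf e(-\sigma^{-1}(i)j/(n+1))$.

The first and third are masks. The second is unitary and commutes with translations, so it is a filter. If the input has the constant value $\xi_i\in\{\pm1\}$ on each row $i$, the output has the value $\xi_i$ on row $\sigma(i)$, and all intermediate entries have modulus one.

Let $E_1$ average over all sites, and let $E_2$ average within each row. Each $2E_a-I$ is a filter, and $\langle x,(2E_a-I)x\rangle=P-2\|x-E_ax\|^2$ for sign vectors $x$. For $t\in[-3,0]^P$ put

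$$F=\sum_gt_gx_g^1-\sum_\sigma\operatorname{Re}\langle x^2,W_\sigma x^2\rangle,$$

$$R=\|x^1-E_1x^1\|^2+\|x^2-E_2x^2\|^2+\#\{g:x_g^1=x_g^2=-1\},$$

where $\sigma$ runs over the three permutations. For a positive integer $\Lambda$, the function $F-2\Lambda R$ is, up to a constant, the objective of a network problem whose order $k$ depends only on $\Lambda$.

The zero set $Z$ of $R$ has two parts. In one, $x^1\equiv1$ and $x^2$ is constant on rows. In the other, $x^1\equiv-1$ and $x^2\equiv1$.

A sign vector with $a$ minority entries has squared distance at least $2a$ from its mean. Round $x^1$ to its majority sign. If that sign is $1$, round each row of $x^2$ to its majority sign; otherwise set $x^2\equiv1$. This shows that $\operatorname{dist}(x,Z)^2\le4R(x)$. Also $F$ is $9\sqrt P$-Lipschitz. Choose $\Lambda$ so that the error in Lemma 4 is at most $\varepsilon_0P$.

Put $\tau=\sum_gt_g$. The maximum of $-\xi'A\xi$ over sign vectors is $4\mu-3n$, so

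$$\max_ZF=\max\{4(n+1)\mu-3P+\tau,\ -3P-\tau\}=2(n+1)\mu-3P+|\tau+2(n+1)\mu| .$$

On $Z$ one has $\Gamma\le k^2P$. Apply Proposition 3 in case (b), with $N=LP$ and $\varepsilon=\varepsilon_0/(1+k^2)$. For some $\kappa_1$ independent of $t$,

$$\Big|\hat J(X(r,t))-\kappa_1-|\tau+2(n+1)\mu|\Big|\le2\varepsilon_0P. \tag{5.1}$$

By the last assertion of the proposition, the controls $X(r,t)$ with $t\in[-3,0]^P$ form a box, and $t$ can be read from the control. Take this box as the feasible set of P1.

Since $\mu\le3n/2$, the value $\tau=-2(n+1)\mu$ is attainable. By (3.2), for small $c$ a control within a factor $1+cN^{-\alpha}$ of the optimum exceeds the least value of $\hat J$ by at most $\varepsilon_0P$. By (5.1) it satisfies $|\tau+2(n+1)\mu|\le5\varepsilon_0P$. So $-\tau/(2n+2)$ estimates $\mu$ to within $2.5\varepsilon_0n$.

Finally, all the data can be computed to accuracy $N^{-10}$ in polynomial time, keeping $u^U-u^L$ exact. This rounding changes $\hat J$ by $o(1)$, uniformly in $t$. For large $n$ the estimate remains within $3\varepsilon_0n$. ∎

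## 6. Concluding remarks

The reduction in [2] exchanges the maximum over the uncertainty with the maximum over the outputs. Theorem 1 shows that no linear or semidefinite device can replace that exchange for a finite $p$-norm. For $p=1,2$, with the set-point entering affinely and the worst choice of past inputs, the least size is $2^{\Theta(N)}$, both for exact formulations and for those with a sufficiently small fixed relative error.

Some restriction on the error is necessary. The standard semidefinite relaxations have size $O(N)$. They overestimate $J_1$ by at most Grothendieck's constant, which is below $1.783$ [4], and $J_2$ by at most a factor $\sqrt{\pi/2}$ [16]. A fixed amount of conservatism is thus both sufficient and necessary for a small formulation. The constant $c$ obtained here is very small, and the best achievable factor is not determined.

The proofs use nonzero past inputs, a nonzero nominal tracking error and intervals of a common width. They leave open the case of zero nominal error, and the case of a fixed relative error when $p>2$.
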